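\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tl}{T_{\rm long}}
\newcommand{\Zl}{Z_{\rm long}}

\title{\LARGE Whether Interference Reduces Capacity Is Undecidable for Two-User Discrete Memoryless Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Interference is called harmless if the capacity region of an interference channel is as large as it would be if each receiver were told the interfering input. The very strong interference conditions of Carleial and Sato are sufficient for this. We show that for two-user discrete memoryless channels there is no decidable condition that is both necessary and sufficient. From any Turing machine we construct a deterministic two-user channel. If the machine halts, a zero-error code of finite length gives both users exactly their interference-free capacities. If it does not, interference costs at least one bit of sum rate. The proof shows that codes close to the interference-free rates must be built from permutations of the time slots, and then applies the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. We also prove a positive result. For channels satisfying two rank conditions, a weighted-sum-optimal interference-free rate pair whose optimal input is unique, with neither user silent, is achievable exactly when Sato's inequalities hold at that input.
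\end{abstract}

\section{Introduction}\label{sec:intro}
In a two-user interference channel, each transmitter disturbs the receiver of the other. The capacity region is not known in general. The oldest exact result concerns a narrower question: when does the disturbance cost nothing?

For a discrete memoryless interference channel (DMIC), let $\mathcal R_0$ be the convex hull of the nonnegative rate pairs that satisfy
\begin{equation}\label{eq:R0}
R_1\le I(X_1;Y_1|X_2),\qquad R_2\le I(X_2;Y_2|X_1)
\end{equation}
for some product input. This is the capacity region when each receiver is given the interfering input, so it contains the true capacity region $\mathcal C$ \cite{Sato77}. We call the interference \emph{harmless} if $\mathcal C=\mathcal R_0$. Earlier work bearing on this property falls into three groups.

\begin{description}
\item[\bf Sufficient Conditions]\hfill\\
Carleial \cite{Carleial} showed that Gaussian interference is harmless when it is strong enough to be decoded first. Sato \cite{Sato78} proved the same for a DMIC satisfying
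\begin{equation}\label{eq:vs}
I(X_1;Y_1|X_2)\le I(X_1;Y_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1)
\end{equation}
for every product input, and remarked that this might be more than is needed. Xu, Chen and Chen \cite{Xu} confirmed the remark: it is enough to have (\ref{eq:vs}) at the inputs that attain the boundary. Zhu and Chen \cite{ZC} present these results as the first instance of a correspondence between Gaussian and discrete channels. The correspondence also covers strong interference \cite{CE}, and they extend it to weak one-sided and to mixed interference.

\item[\bf Necessary Conditions]\hfill\\
For the scalar Gaussian channel with nonzero cross gains, Carleial's condition is also necessary. This can be read from the corner points, whose determination was completed by Polyanskiy and Wu \cite{PW}. We know of no corresponding criterion for general DMICs. Coding over several letters can beat the Han--Kobayashi region \cite{HK}, as Nair, Xia and Yazdanpanah showed \cite{NXY}. One could still hope that the extreme event $\mathcal C=\mathcal R_0$ has a simple description.

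\item[\bf Undecidability]\hfill\\
Li \cite{Li} proved that solvability in network coding is undecidable, using networks of unbounded size. Recent preprints establish uncomputability of capacity for Gaussian networks \cite{Gauss} and for quantum channels \cite{Quantum}. The question here concerns only two discrete users, and only whether an explicit outer bound is met.
\end{description}

Our main result, Theorem~\ref{thm:main}, is that harmlessness is undecidable, even for deterministic channels in which one cross link is strong. The work of enlarging Sato's condition therefore cannot end in an exact test. In the channels we construct, one receiver decodes almost none of the interfering message. The users instead arrange their symbols so that the interference suffered in one time slot is displayed in another. We prove that every nearly optimal code works in this way, and we use the channel to impose algebraic relations on the resulting permutations of the time slots. Undecidability then follows from the theorem of \cite{BCLV,BCV} that disproved the Aldous--Lyons conjecture.

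Theorem~\ref{thm:regular} shows that such behavior needs a degenerate channel. Under two rank conditions, (\ref{eq:vs}) is necessary and sufficient at each boundary point that maximizes a positively weighted sum rate with a unique optimal input, provided neither user is silent.

Section~\ref{sec:prelim} collects the model and the tools. Section~\ref{sec:det} proves undecidability, Section~\ref{sec:reg} treats channels satisfying the rank conditions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Memoryless Interference Channels}
A DMIC has finite alphabets and a transition law $p(y_1y_2|x_1x_2)$ that acts independently on each letter. It is \emph{deterministic} if both outputs are functions of the inputs. Messages are independent and uniform, there is no feedback, and $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability. We write $C_{\rm sum}$ for the sum capacity, and $C_1,C_2$ for the maxima of the two right-hand sides of (\ref{eq:R0}). By Fano's inequality, for each $(R_1,R_2)\in\mathcal C$ there are independent inputs $X_1^n,X_2^n$ with
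\begin{equation}\label{eq:fano}
I(X_k^n;Y_k^n)\ge nR_k-o(n),\qquad k=1,2 .
\end{equation}
Logarithms are to base two, and $[n]=\{1,\dots,n\}$.

\subsection{An Existing Result on Group Actions}
Let $\mathbb F$ be a finitely generated free group, $\Omega$ a finite subset of $\mathbb F$, and $\mathcal P$ a family of subsets of $\Omega$. When $\mathbb F$ acts on $[n]$, call a point $j$ \emph{good} if $\{w\in\Omega: wj=j\}\in\mathcal P$.

\medskip
\noindent\textit{Theorem A (Bowen, Chapman, Lubotzky and Vidick \cite{BCLV}; Bowen, Chapman and Vidick \cite{BCV}):} There is an algorithm that maps a Turing machine $\mathsf M$ to a triple $(\mathbb F,\Omega,\mathcal P)$ and a rational $\lambda>0$ with the following properties. If $\mathsf M$ halts, then $\mathbb F$ has an action on some $[n]$, $n\ge1$, in which every point is good. If $\mathsf M$ does not halt, then in every action on every $[n]$ at least $\lambda n$ points are not good.
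\medskip

This is the main theorem of \cite{BCV}, a refinement of ${\rm MIP}^*={\rm RE}$ \cite{MIP}, combined with the reduction from tailored games to subgroup tests in \cite{BCLV}. In the language of those papers, a point is good when its stabilizer passes every challenge of positive probability. We may assume $\mathcal P\ne\emptyset$, since otherwise $\mathsf M$ is known not to halt and any fixed negative instance can be substituted.

\subsection{Useful Inequalities}
We use two standard facts.
\begin{itemize}
\item \emph{Marton's inequality} \cite{Marton}: if $S^n\in\cS^n$ has entropy at least $n(\log|\cS|-\gamma)$, it can be coupled to a uniform sequence so that the expected number of differing letters is at most $n\sqrt\gamma$.
\item \emph{Shearer's inequality} \cite{Shearer}: if a random index set $J$ contains each index with probability at least $p$, then $\E_J\, H(F_J|\Xi)\ge p\,H(F|\Xi)$ for any random vector $F$ and random variable $\Xi$.
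\end{itemize}

We also need a version of the Friedgut--Kalai--Naor theorem \cite{FKN} whose constant does not depend on the alphabets. Let $S=(S_v)_{v\in V}$ be finitely many independent finite-valued variables. For a random vector $f$ on the same probability space and $J\subseteq V$, put $\|f\|^2=\E|f|^2$ and
\[
P_Jf=\E[f|S_J],\qquad \Pi_Jf=f-P_Jf-P_{V\setminus J}f+\E f .
\]
Since $S_J$ and $S_{V\setminus J}$ are independent, $\Pi_J$ is an orthogonal projection, and
\begin{equation}\label{eq:pyth}
\|\Pi_Jf\|^2=\|f\|^2-\|P_Jf\|^2-\|P_{V\setminus J}f\|^2+|\E f|^2 .
\end{equation}

\begin{lemma}\label{lem:fkn}
Let $\xi$ be a random standard basis vector, not necessarily a function of $S$, and let $J$ be a uniformly random subset of $V$. If $\E_J\|\Pi_J\xi\|^2+|\E\xi|^2\le\theta$, then there are $v\in V$ and a function $\psi$ with $\Pr\{\xi\ne\psi(S_v)\}\le202\,\theta$.
\end{lemma}

The proof is in the Appendix.

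\section{The Deterministic DMIC}\label{sec:det}
\subsection{Main Result}
\begin{theorem}\label{thm:main}
There is an algorithm that maps a Turing machine $\mathsf M$ to a deterministic two-user DMIC with the following properties.
\begin{enumerate}
\item $\mathcal R_0=[0,C_1]\times[0,C_2]$, and $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all product inputs.
\item If $\mathsf M$ halts, some code of finite length has zero error probability and rates exactly $(C_1,C_2)$. In particular, $\mathcal C=\mathcal R_0$.
\item If $\mathsf M$ does not halt, then $C_{\rm sum}\le C_1+C_2-1$.
\end{enumerate}
Hence no algorithm decides whether the interference in a given deterministic two-user DMIC is harmless.
\end{theorem}

The construction grows out of the following channel.

\begin{example}
User 1 sends two indices $S,S'\in\mathbb Z_K$ and a bit $D$. User 2 sends two arrays $B,W\in\{0,1\}^K$ and an index $G\in\mathbb Z_K$. The outputs are
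\[
Y_1=(S,\;W[S],\;D\oplus B[S']),\qquad Y_2=(B,\;S',\;D,\;G+S).
\]
Fix a permutation $\sigma$ of the time slots, and let the users choose $S'_{\sigma j}=S_j$ and $W_j=B_{\sigma j}$. The bit that masks $D$ at time $\sigma j$ is then shown to receiver 1 at time $j$. The index that masks $G$ at time $j$ is shown to receiver 2 at time $\sigma j$. Both users reach their interference-free capacities, although receiver 1 sees only one entry of each array.
\end{example}

In this example any $\sigma$ will do. We shall combine several such channels and add a few outputs that tie the permutations together.

\subsection{Permutation Systems}
\begin{definition}
A \emph{permutation system} consists of a finite set $\Lambda$ with a distinguished element $\iota$, a nonempty finite set $\mathcal Q$ of \emph{labels}, and a nonempty finite set of \emph{rules}. A \emph{pointer} is a pair $\alpha=(e,w)\in\{0,1\}\times\Lambda$, and $e$ is its \emph{side}. A rule $r$ has a size $k_r\in\{1,2\}$. It assigns to each label $q$ two sets $\eta_r(q)$ and $\delta_r(q)$, each consisting of $k_r$ pointers with distinct sides.
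\end{definition}

\begin{definition}
An \emph{assignment} of length $n$ consists of labels $q_1,\dots,q_n$ and permutations $\sigma_\alpha$, $\sigma_r$ of $[n]$, one for each pointer and each rule, where $\sigma_{(0,\iota)}$ and $\sigma_{(1,\iota)}$ are the identity. The \emph{site} of the pointer $\alpha=(e,w)$ at time $j$ is $(e,\sigma_\alpha j)$. Rule $r$ \emph{holds at} $j$ if the sites of $\eta_r(q_j)$ at time $j$ are the same as the sites of $\delta_r(q_i)$ at time $i=\sigma_rj$. The \emph{defect} of the assignment is the number of pairs $(r,j)$ at which this fails, divided by $n$.
\end{definition}

\begin{lemma}\label{lem:sys}
From $\mathsf M$ one can compute a permutation system and a rational $\lambda'>0$ such that some assignment has defect zero if $\mathsf M$ halts, and every assignment has defect at least $\lambda'$ otherwise.
\end{lemma}
\begin{IEEEproof}
Take $(\mathbb F,\Omega,\mathcal P)$ and $\lambda$ from Theorem A. Let $\Lambda$ be a ball of positive radius in $\mathbb F$, centered at the identity $\iota$ and containing $\Omega$. A label is a list $(\chi_w,\chi'_w)_{w\in\Omega}$ of colors in $\{0,1\}^2$ such that $\{w:\chi_w=\chi'_w\}\in\mathcal P$. There are three kinds of rules.
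\begin{itemize}
\item[(a)] For $w,w'\in\Lambda$ with $w'w\in\Lambda$, take $\eta=\{(0,w),(1,w'w)\}$ and $\delta=\{(0,\iota),(1,w')\}$.
\item[(b)] For $w\in\Omega$ and each bit position $b\in\{1,2\}$, take $\eta=\{(\chi'_{w,b},w)\}$ and $\delta=\{(\chi_{w,b},\iota)\}$.
\item[(c)] For $w\in\Omega$, take $\delta=\{(0,\iota),(1,\iota)\}$. Take $\eta=\{(0,\iota),(1,w)\}$ if $\chi_w=\chi'_w$, and $\eta=\delta$ otherwise.
\end{itemize}

Suppose every point of an action on $[n]$ is good. For each $w\in\Omega$, color $[n]$ so that $j$ and $wj$ have different colors unless $wj=j$; three colors suffice. In $q_j$, let $\chi_w$ be the color of $j$ and $\chi'_w$ the color of $wj$. This is a label because $j$ is good. Let $\sigma_{(e,w)}$ be the action of $w$. Let $\sigma_r$ be the action of $w$ in (a) and (b), and the identity in (c). Then all rules hold.

Conversely, take an assignment of defect $\epsilon$. By (a), the permutations $\sigma_{(1,w'w)}$ and $\sigma_{(1,w')}\sigma_{(0,w)}$ differ in at most $\epsilon n$ points. The case $w'=\iota$ says the same of $\sigma_{(1,w)}$ and $\sigma_{(0,w)}$. Define an action of $\mathbb F$ by letting each generator $g$ act as $\sigma_{(0,g)}$. The case $w'=w^{-1}$ handles inverses, and induction on word length gives $\sigma_{(e,w)}j=wj$ for all pointers, outside a set of $O(\epsilon n)$ points $j$.

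Outside a further $\epsilon n$ points, all rules hold as well. At such a point, (b) gives $\chi'_w(q_j)=\chi_w(q_{wj})$, so $wj=j$ implies $\chi_w(q_j)=\chi'_w(q_j)$. Rule (c) gives the reverse implication. Thus $j$ is good. If $\mathsf M$ does not halt, it follows that $\lambda\le O(\epsilon)$, with a computable constant.
\end{IEEEproof}

\subsection{Channel Model and Achievability}
Fix a permutation system and an integer $L\ge2$. A \emph{cell} is a string of $L$ bits. Number the rules and the pointers $(e,w)$ with $w\neq\iota$ as $t=1,\dots,d$, and call these the \emph{types}. Let $e(t)$ be the side of $t$ if it is a pointer, and let $e(t)=2$ if it is a rule. Put
\[
\cK_0=\cK_1=\mathbb Z_{L^2},\qquad \cK_2=\mathbb Z_{L^2}\times\mathbb Z_L,\qquad \cS=\prod_{t=1}^d\cK_{e(t)} .
\]
The input of user 2 is $X_2=(B,W,Q,G)$, with $Q\in\mathcal Q$, $G\in\cS$, and the following arrays of cells.
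\begin{itemize}
\item The \emph{data} $B=(B_0,B_1,B_2)$, where $B_e$ has rows indexed by $\cK_e$ and has $dL$ columns.
\item The arrays $W=(W_1,\dots,W_d)$, where $W_t$ has rows indexed by $\cK_{e(t)}$ and has $tL$ columns.
\end{itemize}
We also write $W_{(e,\iota)}$ for $B_e$, so that each pointer $\alpha$ has an array $W_\alpha$. The first $L$ columns of $W_\alpha$ form its \emph{core}. The $L^3$ cells of a core are indexed by $\cK_2$.

Each $s\in\cS$ selects two lists of cells from $X_2$, denoted $Z(s)$ and $T(s)$. Both have a long part and a short part:
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
& long part, for each type $t$ & short part, for each rule $r$\\\hline
$Z(s)$ & row $s_t$ of $W_t$ & core cell $s_r$ of $W_\alpha$, for $\alpha\in\eta_r(Q)$\\\hline
$T(s)$ & first $tL$ cells of row $s_t$ of $B_{e(t)}$ & core cell $s_r$ of $W_\alpha$, for $\alpha\in\delta_r(Q)$\\\hline
\end{tabular}
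\end{center}
The long parts $\Zl,\Tl$ have $N_1=Ld(d+1)/2$ cells each. The short parts, ordered by rule and side, have $N_0=\sum_rk_r$ cells each. Let $N=N_0+N_1$.

The input of user 1 is $X_1=(S,S',D)$, where $S,S'\in\cS$ and $D$ is a list of $N$ cells. The outputs are
\begin{equation}\label{eq:chan}
Y_1=\big(S,\;Z(S),\;D\oplus T(S')\big),\qquad Y_2=\big(B,\;S',\;D,\;G+S\big).
\end{equation}
Let $\beta$ be the number of bits in $B$. Counting the outputs possible for a fixed interfering input gives
\[
C_1=\log|\cS|+NL,\qquad C_2=\log|\cS|+\beta .
\]
Uniform inputs attain both values, so $\mathcal R_0$ is a rectangle. Also, $(X_2,Y_2)$ determines $X_1$. Hence the channel has the first property in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:ach}
An assignment of length $n$ and defect zero yields a zero-error code of length $n$ and rates $(C_1,C_2)$ for the channel (\ref{eq:chan}).
\end{lemma}
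\begin{IEEEproof}
A second subscript denotes time. The message of user 1 is $(S^n,D^n)$, and this user sets $S'_{t,\sigma_tj}=S_{t,j}$. The message of user 2 is $(B^n,G^n)$. This user sets $Q_j=q_j$ and lets $W_{t,j}$ be the first $tL$ columns of $B_{e(t),\sigma_tj}$.

Receiver 2 sees $B^n$, recovers $S^n$ from $S'^n$, and so finds $G^n$. At receiver 1, the type-$t$ long part of $T$ at time $\sigma_tj$ equals that of $Z$ at time $j$. Since rule $r$ holds at $j$, its short part of $T$ at time $\sigma_rj$ and its short part of $Z$ at time $j$ read the same position of the same data arrays. Thus $T^n$ is a known rearrangement of $Z^n$, and receiver 1 finds $D^n$.
\end{IEEEproof}

\subsection{Converse}
In this subsection, the constants in $O(\cdot)$ are computable from the permutation system and depend on neither $L$ nor $n$. We write $\eps=L^{-1/2}$.

\begin{lemma}\label{lem:conv}
Let $\gamma=(NL)^{-2}$. If the channel (\ref{eq:chan}) has $C_{\rm sum}>C_1+C_2-\gamma$, then the system has an assignment of defect $O(\eps)$.
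\end{lemma}
\begin{IEEEproof}
\emph{Step 1: entropy conditions.} By (\ref{eq:fano}), there are independent inputs for which $I_k=I(X_k^n;Y_k^n)$ satisfy $I_1+I_2\ge n(C_1+C_2-\gamma)$. Given $S^n$, the list $Z^n$ is a function of $X_2^n$ and is therefore independent of $X_1^n$. Hence
\begin{align*}
I_1&\le H(S^n)+nNL-H(T^n|Z^n,X_1^n),\\
I_2&\le H(B^n)+n\log|\cS|-H(S^n|S'^n,D^n),\\
I_1&\le H(X_1^n)\le H(S'^n)+nNL+H(S^n|S'^n,D^n).
\end{align*}
Add the second line to the first, and then to the third. This shows that each of $S^n$, $S'^n$, $B^n$ has entropy within $n\gamma$ of the maximum, and that $H(T^n|Z^n,X_1^n)\le n\gamma$.

Conditioning on $Q^n$ does not increase the last entropy, and it lowers $H(B^n)$ by at most $n\log|\mathcal Q|$. We can therefore fix labels $q_1,\dots,q_n$ given which the entropy deficit of $B^n$ and $H(T^n|Z^n,X_1^n)$ are both $O(n)$ bits. All that follows is conditional on these labels. The law of $X_1^n$ is unaffected.

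From now on we drop the superscript $n$ and measure entropy in cells, that is, in units of $L$ bits. \emph{Entropies are taken over the input of user 2, with the selectors $s,s'\in\cS^n$ held fixed, and $\E$ averages over the selectors.} The bound on $B$ gives
\begin{equation}\label{eq:data}
H(\text{any $m$ distinct data cells}\mid\text{any other data cells})\ge m-O(n/L).
\end{equation}
Changing $s$ or $s'$ in one time slot changes $H(T(s')|Z(s))$ by at most $N$. By Marton's inequality and the choice of $\gamma$, we may replace $(S,S')$ by a pair in which \emph{each of $S,S'$ is exactly uniform} on $\cS^n$, and
\begin{equation}\label{eq:dec}
\E\, H(T(S')|Z(S))=O(n/L).
\end{equation}
Two independent uniform selectors choose the same row with probability at most $L^{-2}$, and a row has $O(L)$ cells. So the expected number of repeated cells in $\Tl(S')$ is $O(n/L)$, and (\ref{eq:data}) gives
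\begin{equation}\label{eq:long}
\E\, H(\Tl(S'))\ge nN_1-O(n/L).
\end{equation}

\emph{Step 2: user 1 permutes its selectors.} Let $V=[d]\times[n]$, and for $J\subseteq V$ let $\omega(J)=\sum_{(t,i)\in J}t$. For $u=(t,i)$, let $\xi_u$ be the standard basis vector that indicates the pair $(e(t),S'_u)$. Put $f_{c,i}=\sum_{t\ge c}\xi_{t,i}$ for $c\in[d]$. The support of $f_{c,i}$ is the set of data rows whose $c$th group of $L$ columns is read by $\Tl(S')$ at time $i$.

Fix $J$, and let $(\tilde S,\tilde S')$ be a copy of $(S,S')$ that is conditionally independent of it given $S_J$. The lists $Z(S)$ and $Z(\tilde S)$ share the rows indexed by $J$. By (\ref{eq:dec}),
\[
\E\, H(\Tl(S'),\Tl(\tilde S'))\le 2nN-L\,\omega(J)+O(n/L).
\]
The two lists on the left have at most $L\sum_{c,i}\langle f_{c,i},\tilde f_{c,i}\rangle$ cells in common, and $\E\langle f_{c,i},\tilde f_{c,i}\rangle=\|P_Jf_{c,i}\|^2$. By (\ref{eq:data}), the left side is thus at least $2nN_1-L\sum_{c,i}\|P_Jf_{c,i}\|^2-O(n/L)$. Since $N-N_1=O(1)$, we obtain
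\begin{equation}\label{eq:star}
\sum_{c,i}\|P_Jf_{c,i}\|^2\ge\omega(J)-O(n/L)\qquad\text{for every }J\subseteq V .
\end{equation}

Uniformity of $S'$ gives $\sum_{c,i}\|f_{c,i}\|^2\le\omega(V)+O(n/L^2)$ and $|\E\xi_u|^2\le L^{-2}$. Apply (\ref{eq:star}) to $J$ and to its complement, and use (\ref{eq:pyth}). The result is $\sum_{c,i}\|\Pi_Jf_{c,i}\|^2=O(n/L)$. Because $\xi_{t,i}=f_{t,i}-f_{t+1,i}$, where $f_{d+1,i}=0$, we also have $\sum_u\|\Pi_J\xi_u\|^2=O(n/L)$. Lemma~\ref{lem:fkn} now provides indices $v(u)\in V$ and functions $\psi_u$ such that
\[
\epsilon_u=\Pr\{S'_u\ne\psi_u(S_{v(u)})\}\quad\text{satisfies}\quad\sum_u\epsilon_u=O(n/L).
\]
We make three adjustments.

First, suppose $v(u)=v(u')$ with $u\ne u'$. The pair $(S'_u,S'_{u'})$ is uniform on at least $L^4$ values, while $S_{v(u)}$ takes at most $L^3$. Hence $\epsilon_u+\epsilon_{u'}\ge1/2$. So $v$ is injective on $\{u:\epsilon_u<1/4\}$. Changing it at the other $O(n/L)$ indices makes it a bijection of $V$, and $\sum_u\epsilon_u$ is still $O(n/L)$.

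Second, let $J=\{(t,i):t>t_0\}$ for some $t_0\in[d]$. If $v(u)\notin J$, then (\ref{eq:pyth}) gives
\[
\|P_J\xi_u\|^2\le\|\xi_u-P_{V\setminus J}\xi_u\|^2+|\E\xi_u|^2\le2\epsilon_u+L^{-2}.
\]
The square roots of these bounds sum to $O(\eps n)$ by the Cauchy--Schwarz inequality. Delete these terms from the vectors $f_{c,i}$. The remaining vectors have squared norms summing to at most $\omega(v^{-1}J)+O(n/L^2)$, and $P_J$ does not increase norms. So (\ref{eq:star}) yields $\omega(v^{-1}J)\ge\omega(J)-O(\eps n)$. The sets $J$ and $v^{-1}J$ have equal size, and every element of $J$ is heavier by at least one than every element outside it. They therefore differ in $O(\eps n)$ elements. This holds for every $t_0$, so after $O(\eps n)$ changes $v$ is a bijection that preserves types.

Third, $\psi_u$ now maps an alphabet into itself. Its image misses at most a fraction $\epsilon_u$ of that alphabet, because $S'_u$ is uniform. We can make it a bijection while at most doubling $\epsilon_u$.

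After reindexing, we have permutations $\sigma_t$ of $[n]$ and bijections $\psi_{t,j}$ of $\cK_{e(t)}$ such that the bijection $\Psi$ of $\cS^n$ defined by $\Psi(s)_{t,\sigma_tj}=\psi_{t,j}(s_{t,j})$ satisfies
\begin{equation}\label{eq:psi}
\E\,\big|\{u\in V:S'_u\ne\Psi(S)_u\}\big|=O(\eps n).
\end{equation}
For the pointers $(e,\iota)$, let $\sigma$ and $\psi$ be identities. The labels $q_j$ and these permutations form an assignment. It remains to bound its defect.

\emph{Step 3: arrays with different sites are nearly independent.} Let $T^*(s)=\Tl(\Psi(s))$. By (\ref{eq:dec}), (\ref{eq:psi}) and $N_0=O(1)$, we have $\E\, H(T^*(S)|\Zl(S))=O(\eps Ln)$. The bound (\ref{eq:long}) also holds for $T^*(S)$, and $\Zl$ has only $nN_1$ cells. Therefore
\begin{equation}\label{eq:tight}
\E\, H(\Zl(S))\ge nN_1-O(\eps Ln),\qquad \E\, H(\Zl(S)|T^*(S))=O(\eps Ln).
\end{equation}

Take a pointer $\alpha=(e,w)$, a set $U\subseteq[n]$, and row indices $k=(k_j)_{j\in U}$. Let the \emph{piece} $F(k)$ consist of row $k_j$ of the core of $W_{\alpha,j}$, for $j\in U$. Let its \emph{source} $A(k)$ consist of row $\psi_{\alpha,j}(k_j)$ of $B_{e,\sigma_\alpha j}$, for $j\in U$. We claim that for uniform $k$,
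\begin{equation}\label{eq:piece}
\E\, I(F(k);A(k))\ge L|U|-O(\eps Ln).
\end{equation}
If $w=\iota$, this follows from (\ref{eq:data}). Otherwise, extend $k$, placed on the coordinates $\{\alpha\}\times U$, to two uniform selectors $s,\tilde s$ whose other coordinates are independent. Then $F=F(k)$ is part of both $\Zl(s)$ and $\Zl(\tilde s)$. In particular, (\ref{eq:tight}) gives $\E\, H(F)\ge L|U|-O(\eps Ln)$. If $A'$ denotes the data cells common to $T^*(s)$ and $T^*(\tilde s)$, then
\[
H(F|A')\le H(F|T^*(s))+H(F|T^*(\tilde s))+I(T^*(s);T^*(\tilde s)|A').
\]
The first two terms have mean $O(\eps Ln)$ by (\ref{eq:tight}), and the third is $O(n/L)$ by (\ref{eq:data}). Cells of $A'$ outside $A(k)$ arise only when two independent selectors choose the same row, so their expected number is $O(n/L)$. Hence $\E\, H(F|A(k))=O(\eps Ln)$, which proves (\ref{eq:piece}).

Now let $\mathcal G$ be any set of pairs (pointer, time) with distinct sites. For each pointer $\alpha$, apply (\ref{eq:piece}) with $U=\{j:(\alpha,j)\in\mathcal G\}$ to the $L^2$ shifts $k+(c,\dots,c)$, $c\in\mathbb Z_{L^2}$. The resulting pieces $F_m$ partition the cores of the arrays in $\mathcal G$. Their sources $A_m$ are disjoint from one another and from $B_2$, by which we mean that array at all $n$ times. Thus
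\begin{align*}
H(\text{cores of }\mathcal G\,|B_2)&\ge H\big((A_m)_m|B_2\big)-\sum_mH(A_m|F_m)\\
&\ge\sum_mI(F_m;A_m)-O(n/L),
\end{align*}
where the second line uses (\ref{eq:data}). Averaging over the row indices gives
\begin{equation}\label{eq:cores}
H(\text{cores of }\mathcal G\,|B_2)\ge L^3\big(|\mathcal G|-O(\eps n)\big).
\end{equation}

\emph{Step 4: each failed rule wastes a cell.} Let $\phi$ be the number of failing pairs $(r,j)$. To every pair $(r,j)$, with $i=\sigma_rj$, attach the following cells, called its \emph{probes}.
\begin{itemize}
\item For each $\alpha\in\delta_r(q_i)$, take core cell $S'_{r,i}$ of $W_{\alpha,i}$.
\item If $r$ fails at $j$, some $\alpha\in\eta_r(q_j)$ has a site at time $j$ that is not a site of $\delta_r(q_i)$ at time $i$. Fix one such $\alpha$, and take core cell $\psi_{r,j}^{-1}(S'_{r,i})$ of $W_{\alpha,j}$.
\end{itemize}
There are $nN_0+\phi$ probes. The arrays probed by one pair have distinct sites, and each site is used by $O(1)$ pairs. By greedy coloring, the pairs can be split into $O(1)$ classes so that the arrays probed within a class have distinct sites.

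Consider a class with $m$ probes. Fix all coordinates of $S'$ except the coordinates $(r,\sigma_rj)$ belonging to this class. Let $\Xi$ consist of $B_2$, the cells of $\Tl(S')$ that lie in $B_0$ or $B_1$, and the probes of all other classes. The positions of all these cells are determined by the fixed coordinates. Apart from $B_2$ there are only $O(Ln)$ of them. By (\ref{eq:cores}), the $m$ cores probed by the class therefore have entropy at least $L^3(m-O(\eps n))$ given $\Xi$. Each cell of these cores is probed with probability $L^{-3}$, so Shearer's inequality gives
\[
\E\, H(\text{probes of the class}\,|\,\Xi)\ge m-O(\eps n).
\]
Note that $\Xi$ contains all of $\Tl(S')$. Summing over the classes by the chain rule and adding (\ref{eq:long}), we find
\[
\E\, H(\Tl(S'),\text{all probes})\ge nN+\phi-O(\eps n).
\]
On the other hand, probes of the first kind belong to $T(S')$. A probe of the second kind belongs to $Z(S)$ whenever $S'_{r,i}=\Psi(S)_{r,i}$. By (\ref{eq:dec}) and (\ref{eq:psi}), the same expectation is at most
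\[
\E\, H(Z(S),T(S'))+O(\eps n)\le nN+O(\eps n).
\]
Hence $\phi=O(\eps n)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main} and Consequences}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Compute the system and $\lambda'$ of Lemma~\ref{lem:sys}. Choose $L$ so large that the defect bound of Lemma~\ref{lem:conv} is less than $\lambda'$, and form the channel (\ref{eq:chan}). If $\mathsf M$ halts, Lemma~\ref{lem:ach} gives the required code. If it does not, Lemma~\ref{lem:conv} gives $C_{\rm sum}\le C_1+C_2-\gamma$.

Finally, treat $1/\gamma$ uses of this channel as one letter. This multiplies $\mathcal C$, $C_1$ and $C_2$ by $1/\gamma$, so the gap becomes one bit. Uniform inputs still attain $C_1$ and $C_2$, the pair $(X_2,Y_2)$ still determines $X_1$, and a zero-error code can be used on each component.
\end{IEEEproof}

\begin{corollary}\label{cor}
The following hold for deterministic two-user DMICs.
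\begin{enumerate}
\item Consider any inner bound whose largest sum rate can be computed from the channel to any accuracy. On some channel with harmless interference, it falls short of the sum capacity by at least half a bit.
\item Consider any algorithm that, given a channel, lists valid rational upper bounds on its sum capacity. On some channel with $\mathcal R_0=[0,C_1]\times[0,C_2]$ and $C_{\rm sum}\le C_1+C_2-1$, it never lists a number below $C_1+C_2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If the first statement failed, evaluating the inner bound to within $1/8$ on the channel of Theorem~\ref{thm:main} would decide whether $\mathsf M$ halts. If the second failed, the machines that do not halt could be enumerated.
\end{IEEEproof}

\textit{Remark 1:} The first part of Corollary~\ref{cor} covers the Han--Kobayashi region applied to blocks of any length that is a computable function of the channel.

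\textit{Remark 2:} The inequality in the first part of Theorem~\ref{thm:main} is one of the two strong interference conditions of \cite{CE}. It is also one of the two mixed interference conditions of \cite{ZC}, the other being the Markov chain $X_2-(X_1,Y_2)-Y_1$. With either second condition, the sum capacity has a single-letter expression. With the first condition alone, one cannot even decide whether interference costs anything.

\section{The Regular DMIC}\label{sec:reg}
The channel (\ref{eq:chan}) gives each user many inputs that have the same effect at its own receiver. We now exclude such freedom.

\begin{definition}
Write $p(y|a,b)=\Pr\{Y_1=y|X_1=a,X_2=b\}$. Receiver 1 is \emph{regular} if
\begin{itemize}
\item[(i)] for each $b$, the vectors $p(\cdot|a,b)$, $a\in\mathcal X_1$, are linearly independent, and
\item[(ii)] for all $a\ne a'$ and $b\ne b'$, some $y$ has $p(y|a,b)\,p(y|a',b')\ne p(y|a,b')\,p(y|a',b)$.
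\end{itemize}
Regularity of receiver 2 is defined by exchanging the users. A DMIC is regular if both receivers are.
\end{definition}

When $|\mathcal Y_k|\ge|\mathcal X_k|\ge2$ for $k=1,2$, the channels that are not regular lie in a proper algebraic subset, which has measure zero.

\begin{theorem}\label{thm:regular}
Consider a regular DMIC and weights $\mu_1,\mu_2>0$. Suppose that $\mu_1I(X_1;Y_1|X_2)+\mu_2I(X_2;Y_2|X_1)$ is maximized by a unique product input $p_1p_2$, under which neither input is constant. Then the pair $\big(I(X_1;Y_1|X_2),\,I(X_2;Y_2|X_1)\big)$ evaluated at $p_1p_2$ lies in $\mathcal C$ if and only if (\ref{eq:vs}) holds at $p_1p_2$.
\end{theorem}
\begin{IEEEproof}
If (\ref{eq:vs}) holds, each receiver decodes the interference first, as in \cite{Sato78,Xu}.

For the converse, take inputs satisfying (\ref{eq:fano}), and write $A,B,Y$ for $X_1,X_2,Y_1$. Independence of the inputs gives
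\begin{equation}\label{eq:deficit}
\sum_iI(A_i;Y_i|B_i)-I(A^n;Y^n)=\Big[\sum_iH(Y_i|B_i)-H(Y^n|B^n)\Big]+I(A^n;B^n|Y^n).
\end{equation}
Both terms on the right are nonnegative, and the same identity holds for user 2. Since the rate pair maximizes the weighted sum, (\ref{eq:deficit}) is at most $n\Delta$ for some positive $\Delta=\Delta_n\to0$. By uniqueness of the maximizer, the law of $(A_i,B_i)$ is within $o(1)$ of $p_1p_2$ for all but $o(n)$ indices.

Let $s=\Delta^{1/2}$ and $\tau=\Delta^{1/4}$. Let $J$ contain each index independently with probability $1-s$. Independently, draw $t$ uniformly from $[0,\tau]$, and let $J'$ contain each index independently with probability $t$. Define
\[
V_i=\big(J\setminus i,\;J'\setminus i,\;Y_{J\setminus i},\;B_{J'\setminus i}\big).
\]
For a function of a random subset, the derivative of its mean with respect to the inclusion probability is the sum of its expected one-element increments. We use this twice.

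The function $J\mapsto\sum_{i\in J}H(Y_i|B_i)-H(Y_J|B^n)$ has increments $I(Y_i;Y_{J\setminus i},B^n|B_i)$, which are nonnegative and nondecreasing in $J$. Integrating over $[1-s,1]$ gives
\[
s\sum_iI(V_i;Y_i|B_i)\le n\Delta .
\]
The function $J'\mapsto I(A^n;B_{J'}|Y_J)$ has increments $I(A^n;B_i|Y_J,B_{J'\setminus i})$. Integrating over $[0,\tau]$ and keeping the terms with $i\in J$ gives
\[
\tau(1-s)\sum_iI(A_i;B_i|Y_i,V_i)\le\E_J\, I(A^n;B^n|Y_J)\le n\Delta+ns\log|\mathcal Y_1| .
\]
Both sums are therefore $o(n)$.

Regard the conditional law of $(A_i,B_i)$ given $V_i$, for uniform $i$, as a random point of a compact simplex. Any weak limit describes variables $V-(A,B)-Y$ with $(A,B)\sim p_1p_2$ and
\[
I(V;Y|B)=I(A;B|Y,V)=0 .
\]
By (i), the vanishing of $I(V;Y|B)$ makes $A$ independent of $(B,V)$. The vanishing of $I(A;B|Y,V)$ then says that, for almost every $v$ and every $y$, the matrix with entries $p_1(a)\Pr\{B=b|V=v\}\,p(y|a,b)$ has rank at most one. Since $p_1$ has at least two support points, (ii) forces $B$ to be a function of $V$.

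It follows that $\sum_iH(B_i|V_i)=o(n)$, and so
\[
H(B^n|Y^n)\le n\tau\log|\mathcal X_2|+\sum_iH(B_i|V_i)=o(n).
\]
Using (\ref{eq:deficit}) once more,
\[
nR_2\le H(B^n)+o(n)\le I(B^n;Y^n)+o(n)\le\sum_iI(B_i;Y_i)+o(n).
\]
This is the second inequality of (\ref{eq:vs}) at $p_1p_2$. The first follows by symmetry.
\end{IEEEproof}

\textit{Remark 3:} Revealing the few symbols $B_{J'}$ is the device of Montanari \cite{Montanari}. A full-rank assumption like (i) is used for relay channels by El Gamal, Gohari and Nair \cite{EGN}. The conclusion that a user at its interference-free rate must decode the interference has its Gaussian counterpart in \cite{PW}, which also uses Marton's inequality in interference channel converses.

\section{Conclusion}\label{sec:concl}
For the scalar Gaussian channel with nonzero cross gains, two inequalities determine whether interference reduces capacity. Their discrete counterparts remain exact for regular channels, at the boundary points described in Theorem~\ref{thm:regular}. For general two-user DMICs, and already for deterministic ones, the question is undecidable, so the correspondence between Gaussian and discrete channels cannot be completed. Our construction has interference in both directions, zero transition probabilities, and alphabets that grow with the Turing machine. We do not settle whether any of these features can be removed.

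\appendix[Proof of Lemma \ref{lem:fkn}]
We may assume $\theta\le1/4$. Fix $J$, and put
\[
\mu=\E\xi,\qquad g=P_J\xi-\mu,\qquad h=P_{V\setminus J}\xi-\mu,\qquad \rho=\Pi_J\xi .
\]
Then $\ell=\xi-\rho=\mu+g+h$ satisfies $|\ell|\le3$. The matrix $M(x)=xx^{\mathsf T}-\operatorname{diag}(x)$ vanishes at $x=\xi$. So the Frobenius norm of $M(\ell)$ is at most $(|\ell|+|\xi|+1)|\rho|\le5|\rho|$.

The vectors $g$ and $h$ are independent and have mean zero. In the expansion of $g^{\mathsf T}M(\ell)h$, every term that is linear in $g$ or in $h$ therefore has mean zero, and
\[
\E\big[g^{\mathsf T}M(\ell)h\big]=\|g\|^2\|h\|^2+\E\langle g,h\rangle^2 .
\]
By the Cauchy--Schwarz inequality, the left side is at most $5\|\rho\|\,\|g\|\,\|h\|$. Hence $\|g\|^2\|h\|^2\le25\|\rho\|^2$.

Let $a_v=\|P_{\{v\}}\xi-\mu\|^2$ and $a=\sum_va_v$. Orthogonality gives $\|g\|^2\ge\sum_{v\in J}a_v$ and $\|h\|^2\ge\sum_{v\notin J}a_v$. Averaging over $J$,
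\begin{equation}\label{eq:app}
25\,\theta\ge\frac14\sum_{v\ne v'}a_va_{v'}\ge\frac14\,a\big(a-\max_va_v\big).
\end{equation}

Next, expand $P_V\xi$ in the orthogonal Efron--Stein decomposition \cite[Ch.~8]{OD}. A component involving two or more coordinates is preserved by $\Pi_J$ unless all of them lie in $J$ or all lie outside $J$. It is thus preserved with probability at least $1/2$. The remainder $\xi-P_V\xi$ is always preserved. Therefore $\E_J\|\Pi_J\xi\|^2\ge(1-|\mu|^2-a)/2$, which gives $a\ge1-2\theta\ge1/2$.

By (\ref{eq:app}), some $v$ has $a_v\ge1-202\,\theta$. Let $\psi(S_v)$ be the most likely value of $\xi$ given $S_v$. Then $\Pr\{\xi=\psi(S_v)\}\ge\|P_{\{v\}}\xi\|^2\ge a_v$, which proves the lemma.

\end{document}
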